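# Lipschitz Monotone Problems Are Almost as Easy as Linear Ones with the Same Numerical Range: A Parameter-Free Inertial Algorithm with Applications

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\Omega\ne\{0\}$ be a compact convex subset of the closed right half-plane, symmetric about the real axis, with $\min_\Omega\operatorname{Re}\lambda\le\frac12\max_\Omega|\lambda|$. Let $E_n(\Omega)$ be the best residual, per unit of initial distance, that $n$ evaluations can deterministically guarantee for normal linear equations with spectrum in $\Omega$. We give one algorithm, which knows nothing about $\Omega$, that reaches this residual for every solvable inclusion $0\in Gz+\partial h(z)$ in which $h$ is closed and convex and $G$ is a Lipschitz operator whose derivatives have numerical range in $\Omega$. It uses $n\exp(O(\sqrt{\log n\log\log n}))$ evaluations, once $n$ exceeds a mild threshold set by the scale of $\Omega$. The bound is global and dimension-free, and it needs no continuity of the derivative. It is optimal among deterministic algorithms up to the subpolynomial factor. As an application, a forward-backward operator for common minimizers, with constant parameters and the usual step size restrictions, is accelerated polynomially beyond the $O(1/N)$ residual rate.

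**Keywords:** Hilbert space; forward-backward algorithm; inertial method; numerical range; oracle complexity

**MSC:** 47H05; 47A12; 47J25; 65K05; 90C60

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space and $\mathcal I$ is its identity operator. The inner product of its complexification is linear in the first argument.

Many problems in optimization and imaging have the form

$$\text{find } z\in\mathcal H\ \text{ such that }\ 0\in Gz+\partial h(z),\tag{1}$$

where $G$ is monotone and Lipschitz continuous and $h$ is proper, convex and lower semi-continuous. The basic method is *forward-backward splitting* [1]:

$$z^{k+1}=\operatorname{prox}_{\sigma h}(z^k-\sigma Gz^k).$$

When $G$ is a gradient, the inertial variant FISTA [2] reduces the objective error at the rate $O(1/k^2)$.

To find a common minimizer of $\phi_1+\phi_2$ and $\omega_1+\omega_2$, Hanjing, Pholasa and Suantai [3] applied inertia to a combination of two forward-backward operators. With constant weights and step sizes, their method is

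$$z^{k+1}=\mathcal S\big(z^k+\alpha_k(z^k-z^{k-1})\big),\qquad \mathcal S=(1-\gamma)\mathcal U+\gamma\mathcal T\big((1-\beta)\mathcal I+\beta\mathcal U\big),\tag{2}$$

where $\mathcal U=\operatorname{prox}_{\sigma\phi_2}(\mathcal I-\sigma\nabla\phi_1)$ and $\mathcal T=\operatorname{prox}_{\sigma^*\omega_2}(\mathcal I-\sigma^*\nabla\omega_1)$. They proved weak convergence for summable $\alpha_k\ge0$ and compared several inertial rules experimentally.

How much can such an operator be accelerated? In general $\mathcal I-\mathcal S$ is not a gradient. Halpern's iteration gives the residual $O(1/k)$ [4], which is optimal for general nonexpansive operators [5]. But $\mathcal S$ lies between these two cases. Its distance from symmetry depends on the Lipschitz constants and on the interaction of the two problems, and the user rarely knows either.

For *linear* equations, departure from symmetry is measured by the numerical range [6,7]. For a compact set $\Omega\subset\mathbb C$, put

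$$E_n(\Omega)=\min\Big\{\max_{\lambda\in\Omega}|\lambda P(\lambda)|:\ P\in\mathbb R[\lambda],\ \deg P\le n,\ P(0)=1\Big\}.\tag{3}$$

If $G$ is affine and its linear part has numerical range in $\Omega$, then $n$ evaluations give a residual at most $(1+\sqrt2)E_n(\Omega)\|z^0-z^*\|$, by [8].

Spectral shapes have also guided methods for nonlinear equations [9], games [10], primal-dual iterations [11] and Markov decision processes [12]. The guarantees in those works that depend on the shape concern affine problems or the neighborhood of a solution. Global accelerated rates are known for special classes, such as gradients and saddle problems [13]. We know of no global counterpart of the linear theory for general convex $\Omega$.

We prove such a counterpart. Under the assumptions in the abstract, one parameter-free algorithm reaches the residual $E_n(\Omega)\|z^0-z^*\|$ on the nonlinear problem (1) after $n^{1+o(1)}$ evaluations (Theorem 1). No deterministic algorithm guarantees a smaller residual with $n$ evaluations, even if it knows $\Omega$ and $G$ is affine (Theorem 2). Section 4 treats the operator (2).

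The central step uses harmonic extension to turn a bound on the numerical range into an inequality along arbitrary sequences. We use this inequality as a multiplier in the sense of Zames and Falb [14], with a homotopy argument as in [15] and exponential weights as in [16]. The inertial weights are those of discrete fractional integration [17], and related weights appear in corner gradient descent [18]. Nested approximate resolvents are familiar from [13,19]. The lower bound adapts Nemirovsky's argument [20].

## 2. Preliminaries

We use standard facts on monotone operators and resolvents from [21]. The letter $C$ and the symbol $O(\cdot)$ denote absolute constants. For $0\le\theta\le\pi/2$, put

$$\Sigma_\theta=\{re^{i\psi}:r\ge0,\ |\psi|\le\theta\},\qquad \nu(\theta)=2-2\theta/\pi .$$

A *surface* is a locally Lipschitz map $X$ from an open subset of $\mathbb R^2$ to $\mathcal H$. It is differentiable almost everywhere, and we write $DX=\partial_1X+i\partial_2X$. For a Lipschitz operator $G$ and a closed convex set $\Omega$, we write $W(G)\subset\Omega$ if

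$$\langle D(G\circ X),DX\rangle\in\|DX\|^2\,\Omega\quad\text{a.e., for every surface }X.$$

For continuously differentiable $G$, this says that every $G'(x)$ has numerical range in $\Omega$.

We call $\Omega$ *admissible* if it is compact, convex and symmetric about the real axis, and

$$L:=\max_\Omega|\lambda|>0,\qquad 0\le\mu:=\min_\Omega\operatorname{Re}\lambda\le L/2 .$$

The last inequality excludes only condition numbers below 2. Note that $\mu\in\Omega$. For $r>0$, put $\vartheta(r)=\max_{\lambda\in\Omega}|\arg(\lambda+r)|$. This function is nonincreasing.

**Lemma 1.**

(i) *If $\Omega$ is admissible and $W(G)\subset\Omega$, then $G$ is $2L$-Lipschitz and $G-\mu\mathcal I$ is monotone.*

(ii) *If $X,Y$ are surfaces with $Y\in\partial h(X)$ everywhere, then $\langle DY,DX\rangle\in[0,\infty)$ a.e.*

**Proof.** (i) Given $x,y,u$, let $V=\operatorname{span}\{y-x,u\}$. Apply the definition to a countable dense family of affine maps onto $x+V$. Almost everywhere on $x+V$, the derivative of $G$ compressed to $V$ has numerical range in $\Omega$. Its norm is therefore at most $2L$, and its symmetric part is at least $\mu$. Integration along segments and continuity give both claims.

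(ii) The real part is nonnegative by monotonicity. The subgradient inequalities show that $h\circ X$ is locally Lipschitz, with $\partial_j(h\circ X)=\langle Y,\partial_jX\rangle$ a.e. Hence, as distributions,

$$\operatorname{Im}\langle DY,DX\rangle=\partial_2\langle Y,\partial_1X\rangle-\partial_1\langle Y,\partial_2X\rangle=0.\qquad\square$$

**Lemma 2.** *Let $B$ be firmly nonexpansive with $B0=0$ and $W(B)\subset\Sigma_\theta$. Let $0<\varepsilon\le1/2$, $c_1=1+2\log(1/\varepsilon)$ and $c_j=1/(j^2-1)$ for $j\ge2$. For a square-summable sequence $(x_k)_{k\in\mathbb Z}$, put $y_k=Bx_k$ and $d_j=\sum_k\langle y_{k+j}-y_k,x_{k+j}-x_k\rangle$. Then*

$$\cos\theta\sum_k\langle y_k,x_k-x_{k-1}\rangle+\frac{\sin\theta}{\pi}\sum_{j\ge1}c_jd_j\ \ge\ -C\varepsilon\sum_k\|x_k\|^2.\tag{4}$$

**Proof.** By continuity, we may assume finite support. Put $Q=\sum_k\|x_k\|^2$. Let $x(t)$ move linearly from $x_{k-1}$ to $x_k$ on $[k,k+\varepsilon]$ and stay at $x_k$ on $[k+\varepsilon,k+1]$. Put $y(t)=Bx(t)$ and

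$$\Phi(u)=\int\langle y(t+u)-y(t),x(t+u)-x(t)\rangle\,dt .$$

Let $X$ be the Poisson extension of $x(\cdot)$ to the upper half-plane, and let $Y=B\circ X$. Both have square-integrable gradients and vanish at infinity. Since $X$ is harmonic, its Dirichlet pairing with $Y$ depends only on their boundary values and is given by the Douglas integral. This identity and Stokes' formula give

$$\iint\langle DY,DX\rangle=\frac1\pi\int_0^\infty\frac{\Phi(u)}{u^2}\,du-i\int\langle y,x'\rangle\,dt .$$

The left side belongs to $\Sigma_\theta$. Therefore

$$\cos\theta\int\langle y,x'\rangle\,dt+\frac{\sin\theta}{\pi}\int_0^\infty\frac{\Phi(u)}{u^2}\,du\ge0.\tag{5}$$

Monotonicity along each segment gives $\int\langle y,x'\rangle dt\le\sum_k\langle y_k,x_k-x_{k-1}\rangle$.

Let $\bar\Phi$ be the analogue of $\Phi$ for the step function $x_{\lfloor t\rfloor}$. It is the piecewise linear interpolant of the nonnegative numbers $0,d_1,d_2,\dots$. We bound $\Phi$ in three ranges.

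- If $u\le\varepsilon^2$, then $\Phi(u)\le u^2\int\|x'\|^2dt\le4u^2Q/\varepsilon$.
- If $u\le1/2$, the interval $[t,t+u]$ meets the interior of at most one transition. Near the $k$th transition, the integrand is at most $\langle y(t+u)-y(t),x_k-x_{k-1}\rangle$. Integration gives $\Phi(u)\le ud_1=\bar\Phi(u)$.
- If $u\ge1/2$, the two integrands differ on a set of measure at most $2\varepsilon$ in each $[k,k+1]$. There they are bounded by a constant times the sum of $\|x_j\|^2$ over indices within distance 2 of $k$ or $k+u$. Hence $\Phi(u)\le\bar\Phi(u)+C\varepsilon Q$.

It follows that $\int_0^\infty\Phi(u)u^{-2}du\le\int_{\varepsilon^2}^\infty\bar\Phi(u)u^{-2}du+C\varepsilon Q$. In the last integral, $d_1$ has coefficient $c_1-\log2$, and $d_j$ has coefficient $\log\frac{j^2}{j^2-1}\le c_j$ for $j\ge2$. Substitution in (5) proves (4). $\square$

For an integer $\ell\ge2$, put

$$K=K_\ell=\exp\sqrt{\ell\log\ell}.$$

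All estimates below assume $\ell\ge\ell_0$, where $\ell_0$ is a sufficiently large absolute constant. For $\alpha\in[1/2,2]$, define

$$\delta=(2K\ell^{17})^{-1/\alpha},\qquad q(\zeta)=\sum_{j\ge1}q_j\zeta^j=\ell^{-17}\zeta\big(1-(1-\delta)\zeta\big)^{-\alpha},\qquad\varrho=1-\delta\ell^{-4}.\tag{6}$$

The weights $q_j$ are positive. Since $1-(1-\delta)/\varrho\ge\delta/2$, we have

$$\sum_jq_j=2K,\qquad\sum_jq_j\varrho^{-j}\le16K\le e^\ell,\qquad1-\varrho\ge e^{-\ell}.\tag{7}$$

For sequences indexed by $k\ge0$, write $(q*y)_k=\sum_{j=1}^kq_jy_{k-j}$ and $\|x\|_{[n]}^2=\sum_{k=0}^n\varrho^{-2k}\|x_k\|^2$.

**Lemma 3.** *Let $B$ be as in Lemma 2, and let $1/2\le\alpha\le\nu(\theta)-1/\ell$. If $x=f-q*Bx$, then $\|x\|_{[n]}\le e^{3\ell}\|f\|_{[n]}$ for every $n$.*

**Proof.** *Step 1: a weighted inequality.* Assume first that $\|x\|_{[\infty]}$ and $\|f\|_{[\infty]}$ are finite. Put $y=Bx$, extend all sequences by zero, and take $\varepsilon=e^{-4\ell}$.

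The left side of (4) has the form $\sum_{k,j}M_{k-j}\langle x_j,y_k\rangle$. We have $\sum_{j\ge1}(2-2\cos j\xi)/j^2=\pi\xi-\xi^2/2$ on $[0,\pi]$. So, with $\psi=\pi/2-\theta$,

$$\sum_jM_je^{-ij\xi}=\cos\theta\,(1-e^{-i\xi})+\frac{\sin\theta}\pi\sum_{j\ge1}c_j(2-2\cos j\xi)=e^{i\psi}\xi+O(\ell\xi^2).$$

Firm nonexpansiveness gives $d_1-\sum_k\|y_{k+1}-y_k\|^2\ge0$. Add $\ell^2$ times this inequality to (4). Apply the result to $(x_k\mathbf 1_{k\ge m})_k$, multiply by $(1-\varrho^2)\varrho^{-2m}$, and sum over $m\in\mathbb Z$. The pair $(k,j)$ receives the weight

$$\varrho^{-2\min(k,j)}=\varrho^{|k-j|}\varrho^{-k}\varrho^{-j}.$$

Put $\hat x(\xi)=\sum_k\varrho^{-k}x_ke^{-ik\xi}$, and define $\hat y,\hat f$ likewise. Parseval's identity gives

$$\frac1{2\pi}\int_{-\pi}^{\pi}\Big(\operatorname{Re}\langle N\hat x,\hat y\rangle-\ell^2\Delta\|\hat y\|^2\Big)d\xi\ge-Ce^{-4\ell}\|x\|_{[\infty]}^2,\tag{8}$$

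where

$$\Delta=2-2\varrho\cos\xi,\qquad N=\sum_jM_j\varrho^{|j|}e^{-ij\xi}+\ell^2\Delta .$$

Here $\Delta$ is comparable to $1-\varrho+\xi^2$. By (7), $\sum_j|M_j|(1-\varrho^{|j|})\le C\ell(1-\varrho)$. Thus

$$N=e^{i\psi}\xi+\ell^2\Delta\,\big(1+O(1/\ell)\big),\qquad0\le\xi\le\pi.\tag{9}$$

In particular, $|N|\le C\ell^2$ and $\arg N\in[-\pi/4,\pi/2]$ on this interval.

*Step 2: a frequency estimate.* Put $\hat q=q(e^{-i\xi}/\varrho)$. We claim that

$$\operatorname{Re}(N\hat q)+\ell^2\Delta\ge\tfrac12\ell^2\Delta\ge e^{-\ell}.\tag{10}$$

The second inequality follows from (7). For the first, it suffices by conjugation to take $\xi\in[0,\pi]$. By (6), $\arg\hat q=-\xi-\alpha\chi$ with $0\le\chi\le\min\{\pi/2,2\xi/\delta\}$. Also $|\hat q|\le C\ell^{-17}\xi^{-2}$.

- If $\xi\le\delta/10$, then $\arg\hat q\in[-\pi/4,0]$, so $\operatorname{Re}(N\hat q)\ge0$.
- If $\delta/10\le\xi\le\ell^{-4}$, then $\ell^2\Delta/\xi\le21\ell^{-2}$, so (9) gives $\arg N\ge\psi-C\ell^{-2}$. Moreover, $0\ge\arg\hat q\ge-\ell^{-4}-\pi/2-\psi+\pi/(2\ell)$. Again $\operatorname{Re}(N\hat q)\ge0$.
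- If $\xi\ge\ell^{-4}$, then $|N\hat q|\le C\ell^{-7}$, whereas $\ell^2\Delta\ge\ell^{-6}/C$.

This proves (10). Substituting $\hat x=\hat f-\hat q\hat y$ in (8), and using the norm $\|\cdot\|_{[\infty]}$, we obtain

$$e^{-\ell}\|y\|^2\le C\ell^2\|f\|\|y\|+Ce^{-4\ell}\big(\|f\|^2+e^{2\ell}\|y\|^2\big).$$

Hence $\|y\|\le C\ell^2e^\ell\|f\|$ and $\|x\|\le e^{3\ell}\|f\|$.

*Step 3: finiteness.* Call $\tau\in[0,1]$ *good* if the lemma holds with $\tau B$ in place of $B$. Clearly $0$ is good. Let $\tau$ be good, let $\tau'\in[0,1]$ satisfy $|\tau'-\tau|\le e^{-4\ell}/2$, and let $x=f-q*\tau'Bx$. Treating $(\tau'-\tau)q*Bx$ as part of the input gives

$$\|x\|_{[n]}\le e^{3\ell}\|f\|_{[n]}+\tfrac12\|x\|_{[n]}.$$

So $\|x\|_{[\infty]}$ is finite whenever $\|f\|_{[\infty]}$ is, and Steps 1 and 2 apply to $\tau'B$. Truncating $f$ after index $n$ does not change $x_0,\dots,x_n$, so $\tau'$ is good. Finitely many such steps reach $\tau=1$. $\square$

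The next lemma is a multiscale form of Szegő's polynomial estimate at a corner [22].

**Lemma 4.** *Let $\Omega$ be admissible, $4L\le r_0\le8L$, $r_i=r_0K^{-i}$ and $T_p=\prod_{i=0}^{p-1}K^{1/\nu(\vartheta(r_i))}$. If $n\ge1$, $p\ge0$ and $r_p\ge2\mu$, then*

$$E_n(\Omega)\ge\tfrac12r_pe^{-m_p},\qquad\text{where } m_p=n\ell^{2p+1}/T_p.\tag{11}$$

**Proof.** Let $P$ attain the minimum in (3). The function $u(\lambda)=\log^+(|\lambda P(\lambda)|/E_n(\Omega))$ is subharmonic and vanishes on $\Omega$. Let $U(r)$ be its maximum on $|\lambda-\mu|\le r$. The set $\Omega$ contains a segment of length $L/2$ starting at $\mu$. Bernstein's growth inequality for polynomials bounded on a segment [23] gives $U(r_0)\le Cn\le\ell n$.

We claim that, for $r\le8L$,

$$U(r/K)\le\ell^2K^{-1/\nu(\vartheta(r))}U(r).\tag{12}$$

We use the following fact, obtained by mapping onto a half-disc. In a circular sector of radius $\rho$ and opening $\kappa\pi$, the arc has harmonic measure at most $2(\rho'/\rho)^{1/\kappa}$ at distance $\rho'$ from the vertex. Take $\rho=r/(16\ell)$.

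Suppose $\vartheta(r)\ge1/\ell$, and choose $\lambda_0\in\Omega$ with $\arg(\lambda_0+r)=\vartheta(r)$. Then $\operatorname{Im}\lambda_0\ge r\sin\vartheta(r)\ge\rho$ and $\arg(\lambda_0-\mu)\in[\vartheta(r),\pi/2]$. The segments from $\mu$ to $\lambda_0$ and $\bar\lambda_0$ lie in $\Omega$. They cut the disc $|\lambda-\mu|<\rho$ into two sectors of opening at most $\nu(\vartheta(r))\pi$. The maximum principle gives (12).

Suppose $\vartheta(r)<1/\ell$. Slit the disc along the segment of length $L/2\ge\rho$. Then $U(r/K)\le2(16\ell/K)^{1/2}U(r)$. This also gives (12), because $K^{1/\nu(\vartheta(r))}\le eK^{1/2}$.

Iterating (12) gives $U(r_p)\le m_p$. The circle $|\lambda|=r_p/2$ lies in $|\lambda-\mu|\le r_p$, so $1=|P(0)|\le2E_n(\Omega)e^{m_p}/r_p$. $\square$

## 3. Main Results

We now present the algorithm and determine its complexity. The standing assumptions are:

- $G:\mathcal H\to\mathcal H$ is monotone and Lipschitz continuous;
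- $h:\mathcal H\to\mathbb R\cup\{\infty\}$ is proper, convex and lower semi-continuous;
- $A:=G+\partial h$ has a zero $z^*$.

Put $J_t=(\mathcal I+tA)^{-1}$ and $R=\|z^0-z^*\|$. We count evaluations of $G$. The number of proximal evaluations is no larger.

A *plan of order* $\ell$ consists of:

- a step $t_0=2^j$, where $j$ is an integer with $|j|\le K$;
- a depth $p$ with $1\le p\le5\sqrt{\ell/\log\ell}$;
- exponents $\alpha_1,\dots,\alpha_p\in[1/2,2]\cap\ell^{-1}\mathbb Z$.

We write $t_i=t_0K^i$.

**Remark 1.** *Every plan satisfies $\ell^p\le K^5$ and $K^p\le e^{5\ell}$. There are at most $K^C$ plans of order $\ell$.*

A plan defines approximations $\mathcal R_i$ of the resolvents $J_{t_i}$.

> **Algorithm 1:** Given a plan, a level $i$ and $a\in\mathcal H$, compute $\mathcal R_i(a)$. Set $w^0=a$.
>
> If $i=0$, iterate $w^{k+1}=\operatorname{prox}_{t_0h}(a-t_0Gw^k)$ and return $w^{\ell^3}$.
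>
> If $i\ge1$, take $\delta$ and $q_j$ from (6) with $\alpha=\alpha_i$, and put $n_i=\lceil\ell^7/\delta\rceil$.
>
> **For** $k=0,\dots,n_i-1$ **do**
> $$\begin{aligned}b^k&=w^k+(a-w^k)/K;\\ g^k&=b^k-\mathcal R_{i-1}(b^k)+(w^k-a)/(2K);\\ w^{k+1}&=a-\textstyle\sum_{j=0}^kq_{k+1-j}\,g^j,\end{aligned}$$
> **end for.** Return $w^{n_i}$.

The main algorithm tries all plans.

> **Algorithm 2:** Given $z^0\in\mathcal H$.
>
> **For** $\ell=2,3,\dots$ and each plan of order $\ell$, start again from $z^0$ and **do**, for $k=1,2,\dots$,
> $$\begin{aligned}z^k&=\mathcal R_p(z^{k-1});\\ \bar z^k&=\operatorname{prox}_{t_0h}(z^k-t_0Gz^k);\\ v^k&=(z^k-\bar z^k)/t_0+G\bar z^k-Gz^k,\end{aligned}$$
> interrupting the plan after $\lceil e^\ell\rceil$ evaluations; **end for.**
>
> The current output $(\bar z,v)$ is the computed pair with the smallest $\|v\|$.

By Remark 1, all plans of order at most $\ell$ finish within $e^\ell K^C$ evaluations. Every computed pair satisfies $v^k\in A\bar z^k$. If $h=0$, then $v^k=G\bar z^k$.

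Suppose $t_0G$ is $\frac12$-Lipschitz and $u\in Ay$. Then $y=\operatorname{prox}_{t_0h}(y-t_0Gy+t_0u)$, so $\|z^k-\bar z^k\|\le\frac52\|z^k-y\|+t_0\|u\|$. Consequently,

$$\|v^k\|\le4\|z^k-y\|/t_0+\tfrac32\|u\|.\tag{13}$$

**Proposition 1.** *Let $t_0$ and $p$ be allowed in a plan of order $\ell\ge\ell_0$, and let $t_0G$ be $\frac12$-Lipschitz. Suppose that, for $1\le i\le p$ and all surfaces $X,Y$ with $Y\in A(X)$,*

$$\langle DY,DX\rangle+t_{i-1}\|DY\|^2+\frac{\|DX\|^2}{2t_i}\in\Sigma_{\theta_i}\quad\text{a.e.}\tag{14}$$

*Then some plan with this step and depth has the following properties:*

(i) $\|\mathcal R_p(a)-J_{t_p}a\|\le e^{-\ell^2}\|a-J_{t_p}a\|$ *for every $a$;*

(ii) *each step $k$ of Algorithm 2 costs at most $K^C\prod_{i=1}^pK^{1/\nu(\theta_i)}$ evaluations;*

(iii) $\|v^1\|\le2R/t_p$.

**Proof.** Choose $\alpha_i\in[\nu(\theta_i)-2/\ell,\nu(\theta_i)-1/\ell]\cap\ell^{-1}\mathbb Z$. Then $n_i\le\ell^{43}K^{1/\nu(\theta_i)}$. One step costs $2+\ell^3\prod_in_i$ evaluations, so Remark 1 gives (ii).

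For (i), we show by induction that $\mathcal R_i$ has relative error at most

$$\epsilon_i=e^{6\ell i}2^{-\ell^3}\le e^{-\ell^2}.$$

At level $0$ we iterate a $\frac12$-contraction with fixed point $J_{t_0}a$, so the claim holds. Let $i\ge1$, and put

$$s=t_{i-1},\qquad b(w)=w+\frac{a-w}K,\qquad Bw=(\mathcal I-J_s)b(w)+\frac{w-a}{2K}.$$

The operator $B$ is firmly nonexpansive. Indeed, it is a convex combination of the firmly nonexpansive maps $w\mapsto(w-a)/2$ and $(1-1/K)^{-1}(\mathcal I-J_s)\circ b$.

Next let $Z$ be a surface. Put $X=J_sb(Z)$ and $Y=(b(Z)-X)/s\in A(X)$. Then

$$(1-1/K)DZ=DX+sDY,\qquad D(B\circ Z)=sDY+DZ/(2K).$$

Therefore

$$\Big(1-\frac1K\Big)\langle D(B\circ Z),DZ\rangle=s\langle DY,DX\rangle+s^2\|DY\|^2+\frac{\|DX+sDY\|^2}{2(K-1)}.$$

Monotonicity gives $\|DX+sDY\|\ge\|DX\|$. Since $s/t_i=1/K$, condition (14) implies $W(B)\subset\Sigma_{\theta_i}$.

Put $w^*=J_{t_i}a$, $d=\|a-w^*\|$ and $x_k=w^k-w^*$. The resolvent identity gives $J_sb(w^*)=w^*$, so $Bw^*=(a-w^*)/(2K)$. Define $B_0x=B(w^*+x)-Bw^*$ and $\eta_k=g^k-Bw^k$. By (7),

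$$x=f-q*\eta-q*B_0x,\qquad f_k=\frac{a-w^*}{2K}\sum_{j>k}q_j .$$

Summing the weighted norms of the $f_k$ and using (7) gives $\|f\|_{[n]}\le e^{2\ell}d$. The induction hypothesis and nonexpansiveness of $\mathcal I-J_s$ give

$$\|\eta_k\|\le\epsilon_{i-1}\|b^k-J_sb^k\|\le\epsilon_{i-1}(d+\|x_k\|).$$

Lemma 3, applied to $B_0$ with $n=n_i$, now yields

$$\|x\|_{[n]}\le e^{5\ell}d+e^{4\ell}\epsilon_{i-1}\big(\|x\|_{[n]}+e^\ell\varrho^{-n}d\big).$$

We have $e^{4\ell}\epsilon_{i-1}\le1/2$ and $\varrho^n\le e^{-\ell^3}\le\epsilon_{i-1}$. Hence

$$\|x_n\|\le\varrho^n\|x\|_{[n]}\le4e^{5\ell}\epsilon_{i-1}d\le\epsilon_id,$$

which proves (i).

Finally, use (13) with $y=J_{t_p}z^0$ and $u=(z^0-y)/t_p$. Since $\|z^0-y\|\le R$ and $t_p/t_0\le e^{5\ell}$, we obtain (iii). $\square$

Our main result follows.

**Theorem 1.** *Let $\Omega$ be admissible and $W(G)\subset\Omega$. Let $n\ge3$ satisfy $|\log L|\le e^{\sqrt{\log n}}$. Within*

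$$n\exp\big(C\sqrt{\log n\,\log\log n}\big)$$

*evaluations, Algorithm 2 produces $\bar z$ and $v\in G\bar z+\partial h(\bar z)$ with*

$$\|v\|\le E_n(\Omega)\,\|z^0-z^*\|.$$

*The constant $C$ is absolute.*

**Proof.** Let $C_1\ge1$ be an absolute constant, fixed below. Let $\ell\ge\ell_0$ be the least integer with $e^\ell\ge nK_\ell^{C_1}$. All plans of order at most $\ell$ finish within the stated number of evaluations. It suffices to find one that succeeds.

By the condition on $L$, some allowed step $t_0$ satisfies $r_0:=1/t_0\in[4L,8L]$. By Lemma 1, $t_0G$ is $\frac12$-Lipschitz. We use the notation of Lemma 4, so that $r_i=1/t_i$.

Let $p\ge0$ be the least index such that

$$m_p\le1\quad\text{or}\quad r_{p+1}<2\mu .$$

Since $T_i\ge K^{i/2}$, we have $m_i\le e^\ell K^{-i/4}$. So $p$ exists and $p+1$ is an allowed depth. By minimality $r_p\ge2\mu$, and (11) applies.

By Remark 1, $T_pm_p\le nK^{11}$. If $p\ge1$, then $m_{p-1}>1$, and so $T_p\le KT_{p-1}m_{p-1}\le nK^{12}$. In every case,

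$$T_p(1+m_p)\le nK^{13}.\tag{15}$$

For surfaces with $Y\in A(X)$, Lemma 1(ii) gives $\langle DY,DX\rangle\in\|DX\|^2\Omega+[0,\infty)$. Since $1/(2t_i)\ge r_{i+1}$, condition (14) holds with $\theta_i=\vartheta(r_{i+1})$. Take the plan of depth $p+1$ given by Proposition 1. Each of its steps costs at most $K^CT_{p+3}\le K^{C+3}T_p$ evaluations.

If $m_p\le1$, one step suffices, because

$$\|v^1\|\le\frac{2r_pR}K\le\frac{r_pR}{2e}\le E_n(\Omega)R .$$

Otherwise $t_{p+1}\mu>1/2$, and $J_{t_{p+1}}$ is a $\frac23$-contraction. Also $\|z-J_{t_{p+1}}z\|\le\|z-z^*\|$ for every $z$. Proposition 1(i) therefore gives $\|z^k-z^*\|\le(3/4)^kR$. By (13) with $y=z^*$ and $u=0$,

$$\|v^k\|\le4r_0(3/4)^kR .$$

Since $r_0/r_p\le e^{5\ell}$, (11) shows that this is at most $E_n(\Omega)R$ for some $k\le C(\ell+m_p)$.

In both cases, (15) bounds the cost by $nK^C$, with $C$ independent of $C_1$. Taking $C_1$ at least this large ensures that the plan is not interrupted. $\square$

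**Theorem 2.** *Let $\Omega$ be admissible and $\dim\mathcal H\ge3n+3$. Consider a deterministic algorithm that may know $\Omega$, makes at most $n$ evaluations and returns a point $z$. There is an affine operator $G$ with normal linear part, $W(G)\subset\Omega$ and a zero $z^*$, such that $\|z^0-z^*\|=1$ and $\|Gz\|\ge E_n(\Omega)$.*

**Proof.** Assume $z^0=0$. Apply the optimality condition for the convex problem (3) and Carathéodory's theorem. They give points $\lambda_0,\dots,\lambda_n\in\Omega$ and probability weights $\pi_j$ such that

$$\sum_j\pi_j|\lambda_jP(\lambda_j)|^2\ge E_n(\Omega)^2$$

for every polynomial allowed in (3).

Let $M=\operatorname{diag}(\lambda_j)$ act on $\mathbb C^{n+1}$, viewed as a real space. Put $x^*=(\sqrt{\pi_j})_j$, $b=Mx^*$, $V_0=\{0\}$ and $V_k=\operatorname{span}_{\mathbb R}\{b,\dots,M^{k-1}b\}$. Then $\|Mx-b\|\ge E_n(\Omega)$ for all $x\in V_n$.

For a real linear isometry $U:\mathbb C^{n+1}\to\mathcal H$, define

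$$Gz=U(M-\mu\mathcal I)U^*z+\mu z-Ub .$$

Its linear part is normal with spectrum in $\Omega$, and $Ux^*$ is a zero.

We construct $U$ during the run. When the $k$th query $y^k$ is announced, $U$ has been fixed only on $V_{k-1}$. Require that $U(V_{k-1}^\perp)$ be orthogonal to $y^k$, and extend $U$ to $V_k$ subject to all requirements so far. Then $U^*y^k\in V_{k-1}$, so $Gy^k$ is determined.

Treat the output $z$ as query $n+1$, and complete $U$. The dimension assumption leaves room for all these choices. Since $U^*z\in V_n$, we obtain $\|Gz\|\ge\|MU^*z-b\|\ge E_n(\Omega)$. $\square$

For normal linear equations, the polynomial in (3) attains this lower bound. Thus $E_n(\Omega)$ is their exact minimax residual in high dimension.

**Open Problem:** Can the subpolynomial factor in Theorem 1 be replaced by an absolute constant, at least when $\Omega$ is known?

The complexity can be read directly from the shape of $\Omega$.

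**Corollary 1.** *Let $\Omega$ be admissible with $0\in\Omega$ and $L=1$. For $0<\epsilon<1$, put*

$$T=\exp\int_\epsilon^1\frac{\pi}{2(\pi-\vartheta(r))}\,\frac{dr}{r}.$$

*The dimension-free deterministic complexity of reaching the residual $\epsilon R$ on problems with $W(G)\subset\Omega$ is $T^{1+o(1)}$ as $\epsilon\to0$, uniformly in $\Omega$. Algorithm 2 attains it.*

**Proof.** Note that $\epsilon^{-1/2}\le T\le\epsilon^{-1}$. Take the least $\ell\ge\ell_0$ with $e^\ell\ge TK^{C_1}$, for a large absolute $C_1$. Then $K=T^{o(1)}$.

Let $r_0=4$, and let $p$ be least with $2r_p\le\epsilon$. This depth is allowed. The function $1/\nu(\vartheta(r))$ is monotone with values in $[1/2,1]$, so comparison with Riemann sums gives $T_p=TK^{O(1)}$. Proposition 1, with $\theta_i=\vartheta(r_{i+1})$, gives the upper bound.

For small $\epsilon$ we have $p\ge2$ and $r_{p-2}>K\epsilon/2$. If $E_n(\Omega)\le\epsilon$, then (11) forces $m_{p-2}>1$, so $n\ge TK^{-C}$. Theorem 2 gives the lower bound. $\square$

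For example, fix $\theta\in(0,\pi/2)$, let $\epsilon\le b\le1$, and take

$$\Omega=\{\lambda\in\Sigma_\theta:\ |\lambda|\le1,\ |\operatorname{Im}\lambda|\le b\}.$$

Then $\vartheta(r)\le b/r$, and $0\le\theta-\vartheta(r)\le C_\theta r/b$. Hence $T$ has order $b^{-1/2}(b/\epsilon)^{1/\nu(\theta)}$. For $b=\sqrt\epsilon$, this is polynomially smaller than the complexity obtained from either the sector or the strip alone.

**Remark 2.** *Monotonicity cannot be dropped. For $\Omega=[-1,1]$, Chebyshev polynomials give $E_n(\Omega)\le1/n$. Yet gradients of nonconvex 1-smooth functions require order $\epsilon^{-2}$ evaluations, by the distance-based lower bound in [24].*

**Remark 3.** *If $h=0$, the iterates of a plan do not depend on the inner product. Suppose the hypotheses hold only for an unknown inner product with $\|\cdot\|\le\|\cdot\|'\le\chi\|\cdot\|$. Then Theorem 1 still holds, with the bound $\chi E_n(\Omega)R$.*

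## 4. Applications

We apply Algorithm 2 with $G=\mathcal I-\mathcal S$ and $h=0$, where $\mathcal S$ is the operator in (2). Only evaluations of $\mathcal S$ are used.

### 4.1. Common Points of Convex Minimization Problems

Let $\phi_1,\omega_1$ be convex with $\mathcal L_1$- and $\mathcal L_2$-Lipschitz gradients. Let $\phi_2,\omega_2$ be proper, convex and lower semi-continuous. Fix $\beta,\gamma\in(0,1]$ and positive step sizes with $\kappa_1:=\sigma\mathcal L_1<2$ and $\kappa_2:=\sigma^*\mathcal L_2<2$. Then $\mathcal S$ is nonexpansive. If the two problems have a common minimizer, its fixed points are exactly the common minimizers. Put

$$\bar\gamma=1-\gamma+\beta\gamma,\qquad\varphi=\arcsin\frac{\sqrt{\gamma\kappa_1+\bar\gamma\kappa_2}}2,\qquad\nu_*=2-\frac{2\varphi}\pi .$$

Since $\gamma+\bar\gamma\le2$, we have $\nu_*>1$.

Let $b\in(0,1]$ satisfy $W(\mathcal S)\subset\{\lambda:|\operatorname{Im}\lambda|\le b\}$. The value $b=1$ is always valid.

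**Theorem 3.** *Under these assumptions, suppose $\mathcal S$ has a fixed point $z^*$. For every $\tau>0$ and $0<\epsilon\le b$, Algorithm 2 finds $\bar z$ with $\|\bar z-\mathcal S\bar z\|\le\epsilon R$ within*

$$C'\epsilon^{-\tau}\,b^{-1/2}(b/\epsilon)^{1/\nu_*}$$

*evaluations, where $C'$ depends only on $\tau,\beta,\gamma,\kappa_1,\kappa_2$. In particular, its residual after $N$ evaluations is at most $RN^{-\nu_*+o(1)}$.*

**Proof.** Fix $\theta\in(\varphi,\pi/2)$ with $1/\nu(\theta)\le1/\nu_*+\tau/2$, and let $\zeta=e^{\pm i(\pi/2-\theta)}$. For a surface $X$, put

$$g=\sigma\nabla\phi_1(X),\qquad u=X-\mathcal UX,\qquad X'=X-\beta u,\qquad u'=X'-\mathcal TX'.$$

Then $Y:=G\circ X=\bar\gamma u+\gamma u'$ and $u-g\in\sigma\partial\phi_2(X-u)$. We have

$$\langle Du,DX\rangle=\langle D(u-g),D(X-u)\rangle+\langle Dg,DX\rangle+\|Du\|^2-\langle Dg,Du\rangle .$$

The first two terms on the right are nonnegative reals, by Lemma 1(ii). Cocoercivity gives $\|Dg\|^2\le\kappa_1\langle Dg,DX\rangle$. Hence

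$$\operatorname{Re}\big(\zeta\langle Du,DX\rangle\big)\ge\Big(\sin\theta-\frac{\kappa_1}{4\sin\theta}\Big)\|Du\|^2 .$$

The same estimate holds for $u'$, $X'$ and $\kappa_2$. Insert both estimates in

$$\langle DY,DX\rangle=\bar\gamma\langle Du,DX\rangle+\gamma\langle Du',DX'\rangle+\beta\gamma\langle Du',Du\rangle,$$

and substitute $Du'=(DY-\bar\gamma Du)/\gamma$. Since $\gamma+\bar\gamma-\beta\gamma=1$, we get

$$\operatorname{Re}\big(\zeta\langle DY,DX\rangle\big)\ge\frac{\bar\gamma(\sin^2\theta-\sin^2\varphi)}{\gamma\sin\theta}\|Du\|^2-C'\|Du\|\|DY\|-C'\|DY\|^2 .$$

The first coefficient is positive. Completing the square gives a number $s_0$, depending only on the parameters, such that

$$\langle DY,DX\rangle+s\|DY\|^2\in\Sigma_\theta\qquad\text{for all }s\ge s_0 .$$

Put $H=b^{-1/2}(b/\epsilon)^{1/\nu(\theta)}\in[\epsilon^{-1/2},\epsilon^{-1}]$. Take the least $\ell\ge\ell_0$ with $K\ge4s_0$ and $e^\ell\ge HK^{C_1}$. Let $t_0=1/4$, and let $p$ be least with $t_p\ge2/\epsilon$. This depth is allowed. Condition (14) holds with $\theta_1=\pi/2$ and, for $i\ge2$, with

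$$\theta_i=\begin{cases}1/\ell,&2bt_i\le1/\ell,\\ \theta,&\text{otherwise.}\end{cases}$$

The first case follows from monotonicity and the bound $b$ on the imaginary part. Each such level contributes at most $eK^{1/2}$ to the product in Proposition 1(ii). That product is therefore at most $K^CH$.

For large absolute $C_1$, the plan completes its first step, and $\|v^1\|\le\epsilon R$. The total cost is at most $e^\ell K^C\le C'\epsilon^{-\tau/2}H$, which proves the theorem. $\square$

If $\kappa_1,\kappa_2\le1$, then $\nu_*\ge3/2$. A further gain occurs when the two problems nearly commute. Suppose $\phi_2=\omega_2=0$ and the smooth terms are twice continuously differentiable. The skew part of $\mathcal S'$ is then $\frac12\beta\gamma\sigma\sigma^*$ times a commutator of their Hessians, so small commutators give a small $b$. Algorithm 2 needs neither $b$ nor $\nu_*$. The step sizes inside $\mathcal S$ must still satisfy $\kappa_1,\kappa_2<2$.

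### 4.2. Image Inpainting Problems

In the inpainting model of [3], $\phi_1$ is the masked least-squares term, so $\mathcal L_1=1$. The function $\phi_2$ is a multiple of the nuclear norm, $\omega_1=0$, and $\omega_2$ is the indicator of the nonnegative matrices. Thus $\kappa_2=0$. For constant parameters with $0<\sigma<2$, and whenever $\mathcal S$ has a fixed point, Theorem 3 gives the residual exponent

$$\nu_*=2-\frac2\pi\arcsin\frac{\sqrt{\gamma\sigma}}2 .$$

For $\sigma=1$ and the limiting weight $\gamma=0.01$ used in [3], we obtain $\nu_*>1.96$. The fixed points solve the constrained inpainting problem when the unconstrained problem has a nonnegative minimizer.

## 5. Conclusions

For every admissible convex set $\Omega$, Lipschitz monotone inclusions with numerical range in $\Omega$ have the same deterministic, dimension-free evaluation complexity as normal linear equations with spectrum in $\Omega$, up to a subpolynomial factor. One algorithm attains this for all such sets, beyond a mild threshold set by their scale. For the constant-parameter common minimizer operator (2), with the usual step size restrictions, it gives an explicit residual exponent greater than one.

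These are complexity results. Algorithm 2 stores long histories, searches over plans and has large constants, so we make no claim about its practical speed.
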